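\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\xs}[1]{\xi^{#1}_\star}
\newcommand{\cs}[1]{\chi^{#1}_\star}
\newcommand{\oo}{\mathrm o}
\newcommand{\OO}{\mathrm O}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}\ }

\title{Nested and Multilevel Estimation of Value-at-Risk and Expected Shortfall at Almost Every Confidence Level}
\author{Claude}
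\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Nested and multilevel schemes for the value-at-risk (VaR) and expected shortfall (ES) are usually analysed under smoothness and weak error assumptions at a fixed confidence level. We ask what holds at almost every level without them. If the loss has a density, however irregular, and the inner noise belongs to $L^2\log\log L$, then the first-order formula of Gordy and Juneja for the ES bias holds at almost every level. Under any weaker moment condition, it can fail at every level. For a bounded density and a noise in $L^p$, $p\ge2$, the levels at which the bias has order at most $\theta\in(\frac p{p+1},1)$ form a set of Hausdorff dimension at most $p+1-p/\theta$, and this bound is attained. Finally, when the loss has a density and $p>2$, a multilevel stochastic approximation scheme reaches an accuracy $\varepsilon$ at almost every level, at a cost of the order $\varepsilon^{-2}|\ln\varepsilon|^2$ for the VaR and $\varepsilon^{-2}$ for the ES.
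\end{minipage}
\end{center}

\section{Introduction}

When the future value of a portfolio has no closed form, its loss $X_0$ is replaced by an average $X_h$ of $1/h$ simulated cash flows. The budget needed to compute a value-at-risk (VaR) or an expected shortfall (ES) then depends on the bias caused by this replacement, and on the probability that $X_h$ and $X_0$ lie on opposite sides of the VaR. Gordy and Juneja~\cite{GJ} expand the bias to first order in $h$. They require the joint density of the loss and the normalised inner error to be smooth, uniformly in $h$. Giorgi et al.~\cite{GLP} obtain further expansions, also from smooth densities.

Cr\'epey et al.~\cite{CFL} analyse a multilevel stochastic approximation (MLSA) of both risk measures. They postulate a weak error expansion and uniformly Lipschitz densities for all the $X_h$. Their complexities for an accuracy $\varepsilon$ are $\varepsilon^{-2}|\ln\varepsilon|^2$ for the ES and $\varepsilon^{-3+p/(2p+2)}$ for the VaR, where $p$ is the integrability degree of the inner noise. Keeping these assumptions, Cr\'epey et al.~\cite{CFLS} reduce the VaR complexity to $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ in their most favourable framework. They build on the adaptive method of Giles and Haji-Ali~\cite{GH}, which costs $\varepsilon^{-2}|\ln\varepsilon|^2$ for a loss probability at a given threshold. Liang et al.~\cite{LLSZ} prove the canonical mean-square rate for the ES, in a setting with fourth moments and a thrice differentiable joint density.

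All these works fix the confidence level and restrict the model. We take an arbitrary model and let the level vary. At how many levels can a lack of smoothness be felt, and what role is left for the integrability degree?

We find that the ES bias formula needs no smoothness at almost every level. The exact moment condition for this is $L^2\log\log L$ (Theorems~\ref{thm:ae} and~\ref{thm:sharp}). A finite variance alone gives the sharp bound $\oo(h\ln|\ln h|)$, and a crossing probability of the order $h^{1/2}$. Higher moments control the Hausdorff dimension of the exceptional levels (Theorem~\ref{thm:dim}). In particular, the exponent $p/(2p+2)$ of~\cite{CFL} can be attained only on a set of levels of dimension zero. We then give an MLSA scheme whose complexities improve on those of~\cite{CFL,CFLS}. They hold at almost every level as soon as $X_0$ has a density and the noise has a moment of some order $p>2$ (Theorem~\ref{thm:cost}). The variables $X_h$ may be discrete. Since the level is prescribed in practice, we also give local conditions that can be checked at a given level.

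The iterated logarithm comes from a connection with Assani's counting problem in ergodic theory. Demeter and Quas~\cite{DQ} solve that problem in $L\log\log L$, and our Lemma~\ref{lem:max} is an analogue of their result, proved by the summation of weak-type bounds of Stein and Weiss~\cite{SW}. Assani et al.~\cite{ABM} give a counterexample in $L^1$. Our counterexample shares with theirs the idea of making many maximal functions large at a common value of the scale parameter.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:nested} treats the nested approximation, and Section~\ref{sec:ml} the multilevel scheme. Two financial examples follow in Sect.~\ref{sec:cases}. The longer proofs are collected in Appendices~\ref{app:ae}--\ref{app:ml}.

\section{Baseline setup}\label{sec:setup}

\subsection{Value-at-risk and expected shortfall}

A \emph{model} consists of independent random vectors $Y,Z$ and a measurable function $\varphi$ such that $\varphi(Y,Z)\in L^2(\Pp)$. This is our only standing assumption. The loss, the inner noise and its conditional variance are
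\[
X_0:=\E[\varphi(Y,Z)\,|\,Y],\qquad W:=\varphi(Y,Z)-X_0,\qquad \sigma^2:=\E[W^2\,|\,Y].
\]
Let $(Z^{(k)})_{k\ge1}$ be i.i.d.\ copies of $Z$, independent of $Y$. For $h=\frac1K\in\mathcal H:=\{1,\frac12,\frac13,\dots\}$, set
\[
X_h:=\frac1K\sum_{k=1}^K\varphi(Y,Z^{(k)}),\qquad G_h:=h^{-1/2}(X_h-X_0).
\]
Limits in $h$ are taken as $\mathcal H\ni h\downarrow0$. We write $G$ for a standard Gaussian variable independent of everything else, and $c,C$ for positive constants that may vary between occurrences.

For $h\in\overline{\mathcal H}:=\mathcal H\cup\{0\}$, let $F_h$ be the distribution function of $X_h$. Its VaR and ES at the level $\alpha\in(0,1)$ are
\[
\xs h:=\inf\{\xi:F_h(\xi)\ge\alpha\},\qquad \cs h:=\min V_h=V_h(\xs h),\qquad\text{where } V_h(\xi):=\xi+\frac{\E[(X_h-\xi)^+]}{1-\alpha}.
\]
This representation holds for every integrable law; see Rockafellar and Uryasev~\cite{RU}. The function $V_h$ is convex, with right derivative $(F_h-\alpha)/(1-\alpha)$.

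\begin{lemma}\label{lem:tanaka}
For $h'<h$ in $\overline{\mathcal H}$ and $\xi\in\R$,
\[
(1-\alpha)\big(V_h(\xi)-V_{h'}(\xi)\big)=\E\big[|X_h-\xi|\,|\ind{X_h>\xi}-\ind{X_{h'}>\xi}|\big].
\]
\end{lemma}

\begin{proof}
This is a one-step Tanaka formula. The integrand equals $(X_h-\xi)^+-(X_{h'}-\xi)^+-(X_h-X_{h'})\ind{X_{h'}>\xi}$. The last term is centred because $\E[X_h\,|\,X_{h'}]=X_{h'}$, by exchangeability if $h'>0$ and by the tower law if $h'=0$.
\end{proof}

Define
\[
\epsilon_h(\xi):=\E\big[|\ind{X_h>\xi}-\ind{X_0>\xi}|\big],\qquad D_h(\xi):=\E\big[|X_h-\xi|\,|\ind{X_h>\xi}-\ind{X_0>\xi}|\big].
\]
The \emph{crossing probability} $\epsilon_h$ governs the VaR complexity in~\cite{CFL}. By Lemma~\ref{lem:tanaka},
\begin{equation}\label{eq:min}
(1-\alpha)(\cs h-\cs0)=\min_{\xi\in\R}\Big((1-\alpha)\big(V_0(\xi)-\cs0\big)+D_h(\xi)\Big)\le D_h(\xs0),
\end{equation}
and both terms under the minimum are nonnegative.

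\subsection{Regular confidence levels}

Let $\mu$ be the law of $X_0$. The derivative $f:=F_0'$ exists almost everywhere and is a density of the absolutely continuous part of $\mu$. Fix a version of the conditional law of $\sigma$ given $X_0$, and put $s_r(x):=\E[\sigma^r\,|\,X_0=x]$ for $r=1,2$.

The quantile function $q:\alpha\mapsto\xs0$ is nondecreasing, so it has a finite derivative almost everywhere. We call $\alpha$ \emph{regular} if $0<q'(\alpha)<\infty$. Equivalently, $F_0(\xs0)=\alpha$ and $0<F_0'(\xs0)<\infty$. Since $q$ maps Lebesgue measure to $\mu$, \emph{almost every level is regular when $X_0$ has a density}.

\begin{lemma}\label{lem:null}
If $E\subseteq\R$ is Lebesgue-null, then $\xs0\notin E$ for almost every regular level.
\end{lemma}

\begin{proof}
By monotonicity, $\int\ind{a<q(\alpha)<b}\,q'(\alpha)\,\mathrm d\alpha\le b-a$ whenever $a<b$. Covering $E$ by open intervals of small total length gives $\int\ind{q(\alpha)\in E}\,q'(\alpha)\,\mathrm d\alpha=0$.
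\end{proof}

\section{Nested approximation}\label{sec:nested}

Throughout, we set $\psi(x):=\ln\ln(\mathrm e^{\mathrm e}+x)$ for $x\ge0$.

\subsection{Typical levels}

\begin{theorem}\label{thm:ae}
The following statements hold in every model.
\begin{enumerate}[\rm(i)]
\item For almost every regular level,
\[
\xs h-\xs0=\oo(h^{1/2}),\qquad \epsilon_h(\xs0)=\sqrt{2/\pi}\,f(\xs0)s_1(\xs0)\,h^{1/2}+\oo(h^{1/2}).
\]
\item For almost every regular level, $\cs h-\cs0=\oo\big(h\,\psi(1/h)\big)$.
\item If $\E[W^2\psi(|W|)]<\infty$, then for almost every regular level,
\begin{equation}\label{eq:GJ}
\cs h-\cs0=\frac{f(\xs0)s_2(\xs0)}{2(1-\alpha)}\,h+\oo(h).
\end{equation}
\item For almost every $\alpha$ such that $q'(\alpha)=0$ and $s_2(\xs0)>0$, we have $h^{-1}(\cs h-\cs0)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ae}.
\end{proof}

Formula \eqref{eq:GJ} is the one derived under smoothness in~\cite{GJ}. Part (iv) extends it to the singular part of $\mu$, where $f$ should be read as $+\infty$.

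\begin{remark}\label{rem:var}
The VaR has no such expansion: no rate can be added to the first bound in (i). Let $W$ be standard Gaussian and independent of $X_0$. Let $X_0$ have density $1+\sum_{k\ge1}2^{-k-1}\cos(2\pi n_kx)$ on $[0,1]$, with integers $n_{k+1}\ge4^{k+1}n_k$. For $\xi\in(0,1)$ and $h=n_k^{-2}$, termwise Gaussian smoothing gives
\[
h^{-1/2}\big(F_h(\xi)-F_0(\xi)\big)=-\frac{1-\mathrm e^{-2\pi^2}}{4\pi}\,2^{-k}\sin(2\pi n_k\xi)+\OO(4^{-k}).
\]
All the $F_h$ are $\frac32$-Lipschitz. Hence at almost every level, $|\xs h-\xs0|\ge c\,2^{-k}h^{1/2}$ for infinitely many $k$, however fast $(n_k)$ grows.
\end{remark}

At a prescribed level, continuity is enough.

\begin{proposition}\label{prop:given}
Fix $\alpha\in(0,1)$. Suppose that in a neighbourhood of $\xs0$, the loss has a density and $x\mapsto\E[|W|^p\,|\,X_0=x]$ is bounded for some $p>2$. Suppose also that the density is positive and continuous at $\xs0$, and that the conditional law of $\sigma$ given $X_0=x$ is weakly continuous at $x=\xs0$. Then the expansions in Theorem~\ref{thm:ae}(i) and \eqref{eq:GJ} hold at the level $\alpha$.
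\end{proposition}

\begin{proof}
See Appendix~\ref{app:ae}.
\end{proof}

\subsection{Exceptional levels}

Neither iterated logarithm in Theorem~\ref{thm:ae} can be improved, even when $fs_2$ is constant on the support of the loss.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[\rm(i)]
\item Let $w:\R_+\to\R_+$ be nondecreasing, with $\liminf_{x\to\infty}w(x)/\psi(x)=0$. There is a model with $\E[W^2w(|W|)]<\infty$ such that
\[
\limsup_{h\downarrow0}\frac{\cs h-\cs0}{h}=\infty\qquad\text{for every }\alpha\in(0,1).
\]
\item Let $\eta:\mathcal H\to(0,\infty)$ tend to $0$ with $h$. There is a model such that
\[
\limsup_{h\downarrow0}\frac{\cs h-\cs0}{\eta(h)\,h\,\psi(1/h)}=\infty\qquad\text{for every }\alpha\in(0,1).
\]
\end{enumerate}
In both cases, $X_0$ can be taken uniform on $(0,1)$ and $s_2$ constant.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

To describe what higher moments bring, define the orders of the ES bias and of the squared crossing probability by
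\[
\theta_{\rm b}(\alpha):=\liminf_{h\downarrow0}\frac{\ln(\cs h-\cs0)}{\ln h},\qquad \theta_{\rm c}(\alpha):=\liminf_{h\downarrow0}\frac{2\ln\epsilon_h(\xs0)}{\ln h},
\]
with $\ln0=-\infty$. Both are at least $1$ at almost every regular level.

\begin{theorem}\label{thm:dim}
Let $p\ge2$ and $\theta\in(\frac p{p+1},1)$. If $X_0$ has a bounded density and $W\in L^p(\Pp)$, then the sets $\{\theta_{\rm b}\le\theta\}$ and $\{\theta_{\rm c}\le\theta\}$ have Hausdorff dimension at most
\[
p+1-\frac p\theta .
\]
There is such a model, with $X_0$ uniform on $(0,1)$, in which both sets have exactly this dimension.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

\begin{remark}
The bound $\epsilon_h\le Ch^{p/(2p+2)}$ of \cite[Proposition~4.2]{CFL} corresponds to $\theta=\frac p{p+1}$, where the dimension vanishes. Moreover, if $X_h$ has a density $f_h$, then distinguishing whether $|X_h-\xi|\le h^{1/2}$ gives
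\[
\epsilon_h(\xi)\le2\|f_h\|_\infty h^{1/2}+h^{-1/2}D_h(\xi).
\]
The standing assumptions of~\cite{CFL} give $D_h(\xs0)=\OO(h)$ and $\sup_h\|f_h\|_\infty<\infty$. They therefore already imply $\epsilon_h(\xs0)=\OO(h^{1/2})$, whatever the value of $p$.
\end{remark}

\section{Multilevel stochastic approximation}\label{sec:ml}

Two difficulties arise without smoothness. First, the functions $F_h$ may have flat parts and jumps, so we have no uniform control of separate recursions targeting each $\xs h$. Following Dereich and M\"uller-Gronbach~\cite{DM}, we therefore telescope the gradient inside a single recursion. Second, by Remark~\ref{rem:var}, the finest bias parameter must be about $\varepsilon^2$ instead of $\varepsilon$. We make this affordable by refining mainly the scenarios that are close to the current iterate, as in Broadie et al.~\cite{BDM} and~\cite{GH,CFLS}. Refinement is stopped at random and compensated by weights. This is the coupled-sum estimator of Rhee and Glynn~\cite{RG}, with survival probabilities that depend on the samples. Nguyen~\cite{Ng} uses related randomised continuation tests.

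Let $h_\ell:=2^{-\ell}$ for $\ell\ge0$. Given $\xi\in\R$, set
\[
S_\ell:=\ind{X_{h_\ell}>\xi},\quad x_\ell:=1\vee\frac{|X_{h_\ell}-\xi|}{h_\ell^{1/2}},\quad b_\ell:=\frac{x_\ell(1+\ln x_\ell)^2}{h_\ell^{1/2}},\quad B_\ell:=\max_{0\le j\le\ell}b_j .
\]
With $\mathcal U$ uniform on $(0,1)$ and independent of all other variables, define for $L\ge0$
\begin{equation}\label{eq:H}
\widehat S_L:=S_0+\sum_{\ell=0}^{L-1}B_\ell\ind{\mathcal UB_\ell\le1}(S_{\ell+1}-S_\ell),\qquad \widehat H_L(\xi):=1-\frac{\widehat S_L}{1-\alpha}.
\end{equation}
Since $(B_\ell)$ is nondecreasing, sampling stops as soon as $\mathcal UB_\ell>1$. Algorithm~\ref{alg} feeds $\widehat H_L$ into a projected version of the VaR recursion of Bardou et al.~\cite{BFP}. Costs are counted in evaluations of $\varphi$.

\begin{algorithm}[H]
\caption{Single-recursion multilevel SA for the VaR}\label{alg}
\begin{algorithmic}[1]
\Require A compact interval $I$, a point $\xi_0\in I$, a gain $\gamma_1>0$, a number $N$ of steps.
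\For{$n=1,\dots,N$}
\State Draw $Y$, $\mathcal U$ and $Z^{(1)}$ afresh, and compute $S_0,B_0$ at $\xi=\xi_{n-1}$
\State $\ell\gets0$, $\widehat S\gets S_0$
\While{$\ell<\lceil\log_2n\rceil$ and $\mathcal UB_\ell\le1$}
\State Draw $2^\ell$ further copies of $Z$, and compute $S_{\ell+1},B_{\ell+1}$
\State $\widehat S\gets\widehat S+B_\ell(S_{\ell+1}-S_\ell)$, $\ell\gets\ell+1$
\EndWhile
\State $\xi_n\gets$ projection onto $I$ of $\xi_{n-1}-\frac{\gamma_1}n\big(1-\frac{\widehat S}{1-\alpha}\big)$
\EndFor
\State\Return $\xi_N$
\end{algorithmic}
\end{algorithm}

For the ES, we evaluate the objective at a rough VaR estimate, as proposed in~\cite{GH}. Put
\[
\Lambda_0(\xi):=(X_{h_0}-\xi)^+,\qquad \Lambda_\ell(\xi):=-|X_{h_{\ell-1}}-\xi|\,|S_\ell-S_{\ell-1}|,\quad \ell\ge1.
\]
Given $\xi_N$, let $\overline\Lambda_\ell$ be the mean of $N_\ell$ fresh copies of $\Lambda_\ell(\xi_N)$, drawn independently across levels. By Lemma~\ref{lem:tanaka}, the estimator
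\begin{equation}\label{eq:chi}
\widehat\chi:=\xi_N+\frac1{1-\alpha}\sum_{\ell=0}^L\overline\Lambda_\ell
\end{equation}
satisfies $\E[\widehat\chi\,|\,\xi_N]=V_{h_L}(\xi_N)$.

\subsection{Convergence analysis}

\begin{assumption}\label{asp}
The interior of $I$ contains $\xs0$, and for some $p>2$,
\[
\sup_{r>0}\frac1r\E\big[(1+|W|^p)\ind{|X_0-\xs0|\le r}\big]<\infty,\qquad \lambda:=\inf_{\xi\in I\setminus\{\xs0\}}\frac{F_0(\xi)-\alpha}{(1-\alpha)(\xi-\xs0)}>0,
\]
and $W\in L^p(\Pp)$.
\end{assumption}

\begin{lemma}\label{lem:asp}
If $W\in L^p(\Pp)$ for some $p>2$, then at almost every regular level, Assumption~\ref{asp} holds for any compact interval $I$ whose interior contains $\xs0$.
\end{lemma}

\begin{proof}
Up to a factor $2$, the supremum is the Hardy--Littlewood maximal function of a finite measure, evaluated at $\xs0$. That function is finite almost everywhere, so Lemma~\ref{lem:null} applies. At a regular level, $\lambda>0$ because $F_0'(\xs0)>0$ and $F_0$ is monotone.
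\end{proof}

Exceptional points may be dense around $\xs0$, and the iterates cannot avoid them. We therefore need bounds that hold at every $\xi$ and deteriorate with its distance to $\xs0$.

\begin{proposition}\label{prop:H}
Under Assumption~\ref{asp}, there is $C$ such that for all $\xi=\xs0+u\in I$, $L\ge0$ and $\ell\ge1$:
\begin{enumerate}[\rm(i)]
\item $u\,\E[\widehat H_L(\xi)]\ge\frac\lambda2u^2-C|u|h_L^{1/2}$.
\item The second moment and the expected cost of $\widehat H_L(\xi)$ are at most $C(1+L+|u|h_L^{-1/2})$.
\item $\E[\Lambda_\ell(\xi)^2]\le Ch_\ell(|u|+h_\ell^{1/2})^{1-2/p}$ and $0\le V_{h_L}(\xi)-\cs0\le C(u^2+h_L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:ml}.
\end{proof}

\begin{theorem}\label{thm:cv}
Suppose that Assumption~\ref{asp} holds and $\lambda\gamma_1>1$. Then for all $N\ge1$, Algorithm~\ref{alg} has an expected cost of at most $CN\ln(2N)$, and
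\[
\E[(\xi_N-\xs0)^2]\le C\,\frac{\ln(2N)}N .
\]
\end{theorem}

\begin{proof}
Let $a_n:=\E[(\xi_n-\xs0)^2]$. Step $n$ uses $L=\lceil\log_2n\rceil$, so that $\frac1{2n}<h_L\le\frac1n$. The projection does not increase the distance to $\xs0$. Proposition~\ref{prop:H}(i)--(ii) thus gives
\[
a_n\le\Big(1-\frac{\lambda\gamma_1}n\Big)a_{n-1}+Cn^{-3/2}a_{n-1}^{1/2}+C\frac{\ln(2n)}{n^2}\le\Big(1-\frac\beta n\Big)a_{n-1}+C\frac{\ln(2n)}{n^2},
\]
where we fixed $\beta\in(1,\lambda\gamma_1)$ and used Young's inequality. For $n>\beta$, this reads
\[
na_n\le\Big(1-\frac{\beta-1}{n-1}\Big)(n-1)a_{n-1}+C\frac{\ln(2n)}n,
\]
and $na_n\le C\ln(2n)$ follows by induction. By Proposition~\ref{prop:H}(ii), the expected cost of step $n$ is at most $C(\ln(2n)+(na_{n-1})^{1/2})\le C\ln(2n)$.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:cost}
Let $W\in L^p(\Pp)$ for some $p>2$. Consider a level at which Assumption~\ref{asp} holds; by Lemma~\ref{lem:asp}, this covers almost every level if $X_0$ has a density. Let $\lambda\gamma_1>1$ and $\varepsilon\in(0,\frac12)$.
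\begin{enumerate}[\rm(i)]
\item With $N=\lceil\varepsilon^{-2}|\ln\varepsilon|\rceil$, we have $\E[(\xi_N-\xs0)^2]^{1/2}\le C\varepsilon$, at an expected cost of at most $C\varepsilon^{-2}|\ln\varepsilon|^2$.
\item With $N=\lceil\varepsilon^{-3/2}\rceil$, $L=\lceil\log_2\varepsilon^{-1}\rceil$ and $N_\ell=\lceil\varepsilon^{-2}h_\ell(1+\ell)^{-2}\rceil$ in \eqref{eq:chi}, we have $\E[|\widehat\chi-\cs0|]\le C\varepsilon$, at an expected cost of at most $C\varepsilon^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:cv}. In part (ii), the same theorem gives $\E[(\xi_N-\xs0)^2]\le C\varepsilon\le Ch_L$. By Proposition~\ref{prop:H}(iii) and Jensen's inequality,
\[
\E[|V_{h_L}(\xi_N)-\cs0|]\le C\varepsilon,\qquad \E[\Lambda_\ell(\xi_N)^2]\le Ch_\ell^{\frac32-\frac1p},\quad 1\le\ell\le L.
\]
The last bound also holds for $\ell=0$, since $\varphi(Y,Z)\in L^2(\Pp)$ and $I$ is bounded. Hence
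\[
\E\big[\big(\widehat\chi-V_{h_L}(\xi_N)\big)^2\big]\le C\varepsilon^2\sum_{\ell\ge0}(1+\ell)^2h_\ell^{\frac12-\frac1p}\le C\varepsilon^2 .
\]
The expected cost is at most $CN\ln(2N)+\sum_{\ell=0}^LN_\ell/h_\ell\le C\varepsilon^{-2}$.
\end{proof}

Neither parametrisation uses the value of $p$. The constants depend on the model and on the level, and are not claimed to be uniform in $\alpha$.

\section{Financial case studies}\label{sec:cases}

\subsection{European option}

In the option example of \cite[Sect.~5.1]{CFL}, taken from~\cite{GH}, $Y$ and $Z$ are standard Gaussian and $\delta\in(0,1)$ is the risk horizon. In our notation, $\varphi(y,z)=(\sqrt\delta\,y+\sqrt{1-\delta}\,z)^2-1$, so that
\[
X_0=\delta(Y^2-1),\qquad\sigma^2=4\delta(1-\delta)Y^2+2(1-\delta)^2 .
\]
The density of $X_0$ is unbounded near $-\delta$, which violates \cite[Assumption~3.5]{CFL}. By contrast, the conditions of Proposition~\ref{prop:given} and Assumption~\ref{asp} hold at every level, so Theorem~\ref{thm:cost} applies. If $y>0$ solves $\Pp[|Y|\le y]=\alpha$, then $f(\xs0)=\mathrm e^{-y^2/2}/(\sqrt{2\pi}\,\delta y)$. For $\delta=0.5$ and $\alpha=97.5\%$, the coefficient of $h$ in \eqref{eq:GJ} is approximately $3.19$.

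\subsection{Credit portfolio}

Let $Y\in[0,1]$ be a random default probability, $Z$ be uniform on $(0,1)$, and $\varphi(y,z)=\ind{z\le y}$. Then $X_0=Y$, and $X_{1/K}$ is the fraction of defaults among $K$ conditionally independent loans. The ES bias is known in this context as a granularity adjustment; see Gordy~\cite{Go} for this notion. None of the $X_h$, $h\in\mathcal H$, has a density. Nevertheless, for an arbitrary density $f$ of $Y$, Theorem~\ref{thm:ae}(iii) gives
\[
\cs{1/K}-\cs0=\frac{f(\xs0)\,\xs0(1-\xs0)}{2(1-\alpha)K}+\oo(K^{-1})
\]
at almost every level. The complexities of Theorem~\ref{thm:cost} also hold at almost every level.

\section{Conclusion}

For a loss with a density, the first-order ES bias, the square-root crossing probability and nearly canonical multilevel complexities all follow from moment conditions at almost every confidence level. The bias formula requires exactly $L^2\log\log L$, and further moments reduce the dimension of the exceptional levels. The first-order VaR bias does require smoothness, but Algorithm~\ref{alg} does not rely on it.

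Our complexity results are upper bounds, and we have not tested the scheme numerically. They retain a constraint on the gain, as in~\cite{CFL}, and they cover neither the case $p=2$ nor the singular part of the loss distribution. These two cases, and averaging as a way to remove the gain constraint, are natural directions for further work.

\appendix

\section{Proofs of Theorem~\ref{thm:ae} and Proposition~\ref{prop:given}}\label{app:ae}

For an integrable random variable $Q\ge0$, let
\[
M[Q](\xi):=\sup_{r>0}\frac1{2r}\E[Q\ind{|X_0-\xi|\le r}].
\]
By the Hardy--Littlewood inequality, the set $\{M[Q]>t\}$ has Lebesgue measure at most $C\E[Q]/t$. Thus $M[Q]<\infty$ almost everywhere, and $M[Q_n]\downarrow0$ almost everywhere whenever $Q_n\downarrow0$ a.s. See Mattila~\cite[Chap.~2]{Ma} for this inequality and for the covering and differentiation theorems used below.

For $\rho>0$, let $\kappa_\rho(t):=\rho/(|t|\vee\rho)^2$, and set $\kappa_0:=0$. For $\rho>0$, this kernel is even, nonincreasing in $|t|$ and of integral $4$. Writing it as a mixture of indicators of centred intervals gives the first of the bounds
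\begin{equation}\label{eq:kernel}
\E[Q\kappa_\rho(X_0-\xi)]\le4M[Q](\xi),\qquad \kappa_\rho\le2\kappa_{\rho'}\quad\text{if }\rho'/2\le\rho\le\rho'.
\end{equation}
The second follows from the definition. The next lemma allows the width to be random.

\begin{lemma}\label{lem:max}
Let $Q,R\ge0$ be random variables with $\E[Q\psi(R)]<\infty$. For Lebesgue-almost every $\xi$,
\[
T_n[Q,R](\xi):=\sup_{r>0}\E\big[Q\kappa_{rR}(X_0-\xi)\ind{R>2^n}\big]\to0\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
For $j\ge1$, let $Q_j:=Q\ind{2^{j-1}<R\le2^j}$. Then $\sum_j\E[Q_j]\ln j<\infty$, and by \eqref{eq:kernel},
\begin{equation}\label{eq:T}
T_n[Q,R]\le8\sum_{j>n}M[Q_j].
\end{equation}
The integral of $M[Q_j]\wedge1$ over a unit interval is at most
\[
j^{-2}+\int_{j^{-2}}^1\frac{C\E[Q_j]}t\,\mathrm dt=j^{-2}+2C\E[Q_j]\ln j,
\]
which is summable. Hence $\sum_j(M[Q_j]\wedge1)<\infty$ almost everywhere. As each $M[Q_j]$ is finite almost everywhere, so is $\sum_jM[Q_j]$.
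\end{proof}

The following truncation estimate separates Gaussian fluctuations from large inner samples.

\begin{lemma}\label{lem:tail}
For all $h\in\mathcal H$ and $t>0$,
\[
h^{-1}\E\big[(|X_h-X_0|-t)^+\,\big|\,Y\big]\le3\sigma^2\kappa_{\sigma\sqrt h}(t)+16\,\E\big[W^2\kappa_{|W|h}(t)\,\big|\,Y\big].
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $Y$. Put $K=1/h$, $x=Kt$ and $\Sigma=K(X_h-X_0)$. The left-hand side equals $\E[(|\Sigma|-x)^+]$. If $t<\sigma\sqrt h$, it is at most $\sigma\sqrt K=\sigma^2\kappa_{\sigma\sqrt h}(t)$.

Now let $t\ge\sigma\sqrt h$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ and $\Sigma''$ sum the centred copies of $W\ind{|W|\le x}$ and $W\ind{|W|>x}$, respectively. Since $(|\Sigma|-x)^+\le x^{-3}(\Sigma')^4+|\Sigma''|$,
\[
\E[(|\Sigma|-x)^+]\le\frac{3K^2\sigma^4}{x^3}+\frac{16K}{x^3}\E[W^4\ind{|W|\le x}]+2K\E[|W|\ind{|W|>x}].
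\]
As $\sigma\sqrt K\le x$, we have $K^2\sigma^4x^{-3}\le K^{3/2}\sigma^3x^{-2}=\sigma^2\kappa_{\sigma\sqrt h}(t)$. On $\{|W|\le x\}$, we have $KW^4x^{-3}\le K|W|^3x^{-2}=W^2\kappa_{|W|h}(t)$. On $\{|W|>x\}$, we have $K|W|=W^2\kappa_{|W|h}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
For $\xi\in\R$, put $U_h:=h^{-1/2}(X_0-\xi)$ and consider the following properties.
\begin{enumerate}[(P1)]
\item For every $A>0$, the finite measures $h^{-1/2}\Pp[(U_h,G_h)\in\cdot\,]$ on $(-A,A]\times\R$ converge weakly to $f(\xi)\,\mathrm du\otimes\Pp[\sigma G\in\cdot\,|\,X_0=\xi]$.
\item $M[1](\xi)<\infty$, and $T_n[R^2/\psi(R),R](\xi)\to0$ for $R\in\{\sigma,|W|\}$.
\item $T_n[R^2,R](\xi)\to0$ for $R\in\{\sigma,|W|\}$.
\end{enumerate}

\step{Step 1. Validity almost everywhere.}
Property (P2) holds almost everywhere by Lemma~\ref{lem:max}. So does (P3) under the hypothesis of (iii). Indeed, $x\mapsto x\psi(x)$ is convex and $\psi(x^2)$ is comparable to $\psi(x)$, so Jensen's inequality gives $\E[\sigma^2\psi(\sigma)]<\infty$.

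For (P1), let $g$ be either the constant $1$ or a member of a countable dense subset of $C_c(\R)$. Set
\[
\bar g:=\E[g(\sigma G)\,|\,Y],\qquad \delta_n:=\sup_{h\le1/n}\big|\E[g(G_h)\,|\,Y]-\bar g\big|.
\]
The $\delta_n$ are bounded and decrease to $0$ a.s., by the central limit theorem given $Y$. Hence $M[\delta_n](\xi)\to0$ for almost every $\xi$. By Lebesgue's differentiation theorem, $x\mapsto\E[\bar g\ind{X_0\le x}]$ has derivative $f(\xi)\E[g(\sigma G)\,|\,X_0=\xi]$ at almost every $\xi$. At a point where both facts hold for all such $g$, we get for all $a<b$ that
\[
h^{-1/2}\E[g(G_h)\ind{a<U_h\le b}]\to(b-a)f(\xi)\E[g(\sigma G)\,|\,X_0=\xi].
\]
This gives vague convergence and convergence of the total masses, hence (P1).

In view of Lemma~\ref{lem:null}, we fix in Steps 2 and 3 a regular level such that $\xi=\xs0$ satisfies (P1), (P2) and $s_2(\xi)<\infty$. Let $t_A:=|X_0-\xi|\vee A\sqrt h$. If $r\le\sqrt h$, then $\kappa_{rR}(t_A)\le R\sqrt h/t_A^2=RA^{-1}\kappa_{A\sqrt h}(X_0-\xi)$. Thus for $a\in\{1,2\}$,
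\begin{equation}\label{eq:small}
\E\big[R^a\kappa_{rR}(t_A)\ind{R\le2^n}\big]\le4\cdot8^nA^{-1}M[1](\xi).
\end{equation}

\step{Step 2. Proof of (i).}
Fix $v\in\R$, let $\xi_v:=\xi+v\sqrt h$ and take $A>2|v|$. On $\{|U_h|\ge A\}$, the point $\xi_v$ can separate $X_0$ from $X_h$ only if $|G_h|\ge|U_h|/2$. By Chebyshev's inequality, the probability of this given $Y$ is at most
\[
1\wedge\frac{4\sigma^2}{U_h^2}\le4\sqrt h\,\sigma\kappa_{\sigma\sqrt h}(t_A).
\]
By \eqref{eq:small}, the contribution of $\{|U_h|\ge A\}$ to $h^{-1/2}\epsilon_h(\xi_v)$ is therefore at most
\[
4T_n[\sigma,\sigma](\xi)+16\cdot8^nA^{-1}M[1](\xi).
\]
Since $x\le Cx^2/\psi(x)$ for $x\ge1$, (P2) shows that this vanishes as $A\to\infty$ and then $n\to\infty$.

On $\{|U_h|<A\}$, we apply (P1) to the sets $\{(u,z):u\le v<u+z\}$ and $\{(u,z):u+z\le v<u\}$, whose boundaries are null for the limit measure. Letting $A\to\infty$, we conclude that
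\[
h^{-1/2}\Pp[X_0\le\xi_v<X_h]\qquad\text{and}\qquad h^{-1/2}\Pp[X_h\le\xi_v<X_0]
\]
both converge to $f(\xi)s_1(\xi)/\sqrt{2\pi}$. Their sum for $v=0$ gives the expansion of $\epsilon_h(\xi)$. Their difference gives $F_h(\xi_v)-F_0(\xi_v)=\oo(\sqrt h)$, so that
\[
h^{-1/2}\big(F_h(\xi+v\sqrt h)-\alpha\big)\to f(\xi)v,\qquad v\in\R.
\]
As $f(\xi)>0$, this yields $\xs h-\xi=\oo(\sqrt h)$ and proves (i). By monotonicity, it also yields $|F_h-\alpha|\le C\sqrt h$ between $\xi$ and $\xs h$ for small $h$. Hence $V_h(\xi)-\cs h=\oo(h)$, that is,
\begin{equation}\label{eq:red}
(1-\alpha)(\cs h-\cs0)=D_h(\xi)+\oo(h).
\end{equation}

\step{Step 3. Proof of (ii) and (iii).}
Let $\widetilde G_h:=G_h$ if $U_h\le0$, and $\widetilde G_h:=-G_h$ otherwise. Then $D_h(\xi)=\sqrt h\,\E[(\widetilde G_h-|U_h|)^+]$, and
\begin{equation}\label{eq:split}
h^{-1}D_h(\xi)=h^{-1/2}\E\big[\big((\widetilde G_h\wedge A)-|U_h|\big)^+\big]+h^{-1/2}\E\big[\big(\widetilde G_h-(|U_h|\vee A)\big)^+\big].
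\end{equation}
The first integrand is a bounded function of $(U_h,G_h)$, continuous off $\{u=0\}$ and zero for $|u|\ge A$. By (P1) and the symmetry of $G$, the first term converges to
\[
f(\xi)\,\E\big[\big((\sigma G)^+\wedge A\big)^2\,\big|\,X_0=\xi\big],
\]
which increases to $f(\xi)s_2(\xi)/2$ as $A\to\infty$. By Lemma~\ref{lem:tail}, applied given $Y$ with $t=t_A$, the second term is at most
\begin{equation}\label{eq:rest}
16\sum_{(R,r)\in\{(\sigma,\sqrt h),\,(|W|,h)\}}\E[R^2\kappa_{rR}(t_A)].
\end{equation}
Each expectation here is at most $T_n[R^2,R](\xi)+4\cdot8^nA^{-1}M[1](\xi)$. Under (P3), we let $h\downarrow0$, then $A\to\infty$, then $n\to\infty$. Together with \eqref{eq:red}, this proves (iii).

For (ii), take $A=1$ and split each expectation in \eqref{eq:rest} according to whether $R\le2^n$, $2^n<R\le1/h$ or $R>1/h$. In the last case, $\kappa_{rR}\le1$. The expectation is thus at most
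\[
4\cdot8^nM[1](\xi)+\psi(1/h)\,T_n[R^2/\psi(R),R](\xi)+\E[R^2].
\]
Divide \eqref{eq:split} by $\psi(1/h)$, and let $h\downarrow0$ and then $n\to\infty$.

\step{Step 4. Proof of (iv).}
Let $\zeta_n:=\inf_{h\le1/n}\min_\pm\E[(\pm G_h-2)^+\,|\,Y]$. Given $Y$, the $G_h$ are bounded in $L^2$ and converge in law to $\sigma G$. Hence $\zeta_n\uparrow\E[(\sigma G-2)^+\,|\,Y]$, which is positive on $\{\sigma>0\}$. For $\mu$-almost every $\xi$ with $s_2(\xi)>0$, there is thus $n$ such that $\E[\zeta_n\,|\,X_0=\xi]>0$. By differentiation with respect to $\mu$, we may also assume that
\[
\E[\zeta_n\ind{|X_0-\xi|\le r}]\ge c\,\mu([\xi-r,\xi+r])\qquad\text{for small }r.
\]
Since $q$ maps Lebesgue measure to $\mu$, it suffices to treat the levels with $q'(\alpha)=0$ for which $\xi=\xs0$ has this property.

At such a level, $(F_0(\xi+u)-\alpha)/u\to\infty$ as $u\to0$. Therefore
\[
\inf_{|\xi'-\xi|\le\sqrt h}\frac{D_h(\xi')}h\ge c\,\frac{\mu([\xi-\sqrt h,\xi+\sqrt h])}{\sqrt h}\to\infty,\qquad \inf_{|\xi'-\xi|\ge\sqrt h}\frac{V_0(\xi')-\cs0}h\to\infty,
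\]
where the second limit uses convexity. We conclude by \eqref{eq:min}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:given}]
The level is regular, so it suffices to check (P1)--(P3) at $\xi=\xs0$. Clearly $M[1](\xi)<\infty$. Let $R\in\{\sigma,|W|\}$ and $Q_j:=R^2\ind{2^{j-1}<R\le2^j}$. Treating small and large radii separately gives
\[
M[Q_j](\xi)\le C\big(2^{-j(p-2)}+\E[Q_j]\big).
\]
This is summable, so \eqref{eq:T} yields (P2) and (P3). We may assume $p\le3$. For $g\in C_c^\infty(\R)$, Lindeberg's replacement bound reads
\[
\big|\E[g(G_h)-g(\sigma G)\,|\,Y]\big|\le C_g\,h^{(p-2)/2}\,\E[|W|^p\,|\,Y].
\]
By the local moment bound, $G_h$ can be replaced by $\sigma G$ in (P1). The continuity assumptions then give (P1).
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\step{Step 1. Construction.}
Let $(m_k)_{k\ge1}$ be an increasing sequence of positive integers and $J_k:=2^{m_k}$. Let $c_k>0$ satisfy $\sum_kc_k\le1$. For $x\in(0,1)$ with binary digits $x_1,x_2,\dots$ (terminating if $x$ is dyadic), define
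\[
j_k^+(x):=\sum_{i=0}^{m_k-1}2^i\,x_{2J_k-2^i},\qquad j_k^-(x):=J_k-1-j_k^+(x),\qquad \sigma_k^\pm(x):=4^{J_k+j_k^\pm(x)}.
\]
The integers $j_k^+$ and $j_k^-$ are written with $m_k$ complementary bits.

Let $X_0$ be uniform on $(0,1)$. Given $X_0=x$, draw the mark $(k,\pm)$ with probability $c_k\sigma_k^\pm(x)^{-2}$, and in that case set $\sigma:=\sigma_k^\pm(x)$. These probabilities sum to less than $1$, and we set $\sigma:=0$ if no mark is drawn. Take $Y:=(X_0,\sigma)$, a symmetric random sign $Z$, and $\varphi(Y,Z):=X_0+\sigma Z$. Then $s_2\equiv2\sum_kc_k$, and
\begin{equation}\label{eq:mom}
\E[W^2w(|W|)]\le2\sum_kc_k\,w(16^{J_k}).
\end{equation}
By the central limit theorem and uniform integrability, there is $c_0>0$ such that
\begin{equation}\label{eq:c0}
\E\Big[\Big(K^{-1/2}\sum_{k=1}^KZ^{(k)}-2\Big)^+\Big]\ge c_0\qquad\text{for all large }K.
\end{equation}

\step{Step 2. Choice of the bias parameter.}
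Fix $\alpha\in(0,1)$, so that $\xs0=\alpha$. Take $k$ large and write $m,J$ for $m_k,J_k$. For one of the two signs, at least $m/2$ of the $m$ bits of $j_k^\pm(\alpha)$ are zero. Fix this sign, write $j(\cdot)$ for the corresponding function, and set
\[
j_\star:=j(\alpha),\qquad h:=2^{-8J-4j_\star}\in\mathcal H.
\]
Let $i\in\{0,\dots,m-1\}$ be the position of a zero bit of $j_\star$, and $d$ an integer in $(2^{i-1},2^i]$. Let $I_d$ be the dyadic interval of length $|I_d|=2^{-(2J-2d)}$ that contains $\alpha$.

The digit $x_{2J-2^{i'}}$ is nonconstant on $I_d$ exactly when $2^{i'}<2d$, that is, when $i'\le i$. Thus for $x$ uniform on $I_d$, the bits $0,\dots,i$ of $j(x)$ are uniformly distributed, and its higher bits are those of $j_\star$. Since bit $i$ of $j_\star$ is zero and $d\le2^i$, adding $d$ to $j_\star$ leaves these higher bits unchanged. Hence $j(x)=j_\star+d$ on a fraction $2^{-i-1}$ of $I_d$.

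Let $E_d$ be the event that $X_0\in I_d$, that $j(X_0)=j_\star+d$, and that the mark is $k$ with the chosen sign. On $E_d$, we have $\sigma\sqrt h=4^{J+j_\star+d}\sqrt h=|I_d|$. Therefore
\[
\Pp[E_d]=2^{-i-1}|I_d|\cdot c_k\frac h{|I_d|^2}=2^{-i-1}\frac{c_kh}{|I_d|}.
\]
The events $E_d$ are disjoint.

\step{Step 3. Lower bound on the bias.}
Suppose first that $|\xi-\alpha|\le4^J\sqrt h$. As $4^J\sqrt h\le|I_d|$, we have $|X_0-\xi|\le2|I_d|$ on $E_d$. By \eqref{eq:c0} and symmetry, $E_d$ contributes at least $c_0|I_d|\Pp[E_d]=2^{-i-1}c_0c_kh$ to $D_h(\xi)$. Each zero bit $i$ provides at least $2^{i-1}$ values of $d$. Summing over these and over the zero bits gives
\[
D_h(\xi)\ge\tfrac18c_0c_km\,h.
\]
Suppose next that $|\xi-\alpha|>4^J\sqrt h$. For large $k$, we have $4^J\sqrt h\le4^{-J}\le\alpha\wedge(1-\alpha)$, so that
\[
(1-\alpha)\big(V_0(\xi)-\cs0\big)\ge\tfrac12\,16^Jh\ge c_km\,h.
\]
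By \eqref{eq:min}, for every $\alpha$ and all large $k$, there is thus $h\in\mathcal H$ with
\begin{equation}\label{eq:low}
2^{-12J_k}\le h\le2^{-8J_k},\qquad \cs h-\cs0\ge c\,c_km_k\,h.
\end{equation}

\step{Step 4. Conclusion.}
For (i), given a large $x$, let $m$ be the largest integer with $16^{2^m}\le x$. Then $\psi(x)\le Cm$ and $w(16^{2^m})\le w(x)$. Hence $\liminf_m(1+w(16^{2^m}))/m=0$. Choose $(m_k)$ such that $1+w(16^{J_k})\le4^{-k}m_k$, and put $c_k:=2^k/m_k\le2^{-k}$. Then \eqref{eq:mom} is finite, while $c_km_k\to\infty$ in \eqref{eq:low}.

For (ii), put $c_k:=2^{-k}$, and choose $(m_k)$ such that $\eta(h)\le4^{-k}$ whenever $h\le2^{-8J_k}$. In \eqref{eq:low}, we have $\psi(1/h)\le Cm_k$, so the ratio in (ii) is at least $c\,2^k$.\qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\step{Step 1. Upper bound.}
Fix $s\in(p+1-p/\theta,1)$, and choose $\theta'\in(\theta,1)$ such that $s>p+1-p/\theta'$. Set
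\[
\Delta_n:=\max_{2^n\le K<2^{n+1}}|X_{1/K}-X_0|,\qquad \nu_n:=\E[\Delta_n^p\ind{X_0\in\cdot}],\qquad t_n:=2^{-n\theta'/2}.
\]
The Doob and Marcinkiewicz--Zygmund inequalities, applied given $Y$, yield $\nu_n(\R)\le C2^{-np/2}$. Let $E_n$ be the set of $\xi$ such that
\[
\nu_n([\xi-r,\xi+r])>t_n^{p+1-s}r^s\qquad\text{for some }r\ge t_n.
\]
These radii are bounded. By the $5r$-covering lemma, $E_n$ is covered by intervals of radii $5r_i$ with
\[
\sum_ir_i^s\le t_n^{s-p-1}\nu_n(\R)\le C2^{-n(p-\theta'(p+1-s))/2}.
\]
This is summable in $n$, so $\limsup_nE_n$ has zero $s$-dimensional Hausdorff measure.

Let $\xi\notin E_n$ and $a\in\{0,1\}$. Splitting according to whether $\Delta_n\le t_n$ or $2^kt_n<\Delta_n\le2^{k+1}t_n$ gives
\[
\E[\Delta_n^a\ind{|X_0-\xi|\le\Delta_n}]\le2\|f\|_\infty t_n^{a+1}+\sum_{k\ge0}(2^kt_n)^{a-p}\,t_n^{p+1-s}(2^{k+1}t_n)^s\le Ct_n^{a+1},
\]
because $s<1\le p-a$. For $2^n\le1/h<2^{n+1}$, the left-hand side bounds $\epsilon_h(\xi)$ if $a=0$, and $D_h(\xi)$ if $a=1$. By \eqref{eq:min}, both orders are thus at least $\theta'$ unless $\xs0\in\limsup_nE_n$. Since $\alpha=F_0(\xs0)$ and $F_0$ is Lipschitz, the corresponding levels have dimension at most $s$. Now let $s\downarrow p+1-p/\theta$.

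\step{Step 2. An extremal model.}
Set $s:=p+1-p/\theta\in(0,1)$, $t_n:=2^{-n/s}$ and $K_n:=\lceil t_n^{-2/\theta}\rceil$. Let $X_0$ be uniform on $(0,1)$, and draw independently a mark $n\ge1$ with probability $\frac1{n(n+1)}$. Set $\sigma:=t_n\sqrt{K_n}$ if $\operatorname{dist}(X_0,2^{-n}\mathbb Z)\le2t_n$, and $\sigma:=0$ otherwise. Define $Y,Z,\varphi$ as in Appendix~\ref{app:sharp}. Since $2^n=t_n^{-s}$,
\[
\E[|W|^p]\le C\sum_nn^{-2}\,2^nt_n\,t_n^{p-p/\theta}=C\sum_nn^{-2}<\infty.
\]
Let $\operatorname{dist}(\alpha,2^{-n}\mathbb Z)\le t_n$ with $n$ large, and take $h=1/K_n$. Consider the scenarios with mark $n$ and $|X_0-\alpha|\le t_n$, for which $\sigma\sqrt h=t_n$. By the central limit theorem and \eqref{eq:c0}, they give
\[
\epsilon_h(\alpha)\ge cn^{-2}t_n,\qquad D_h(\xi)\ge cn^{-2}t_n^2\quad\text{for }|\xi-\alpha|\le t_n.
\]
For the other $\xi$, we have $(1-\alpha)(V_0(\xi)-\cs0)\ge t_n^2/2$. Hence $\cs h-\cs0\ge cn^{-2}t_n^2$ by \eqref{eq:min}. As $t_n^2\sim h^\theta$, both orders are at most $\theta$ on the set
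\[
\{\alpha\in(0,1):\operatorname{dist}(\alpha,2^{-n}\mathbb Z)\le t_n\text{ for infinitely many }n\}.
\]

We conclude by the mass transference principle of Beresnevich and Velani~\cite{BV}. If $r_i\to0$ and almost every point of an interval lies in infinitely many balls $B(x_i,r_i^s)$, then the points of that interval lying in infinitely many $B(x_i,r_i)$ form a set of dimension at least $s$. Here, for each $n$, the balls of radius $t_n^s=2^{-n}$ centred on $2^{-n}\mathbb Z\cap[0,1]$ cover $[0,1]$.\qed

\section{Proof of Proposition~\ref{prop:H}}\label{app:ml}

\step{Step 1. A local moment bound.}
For $h'<h$ in $\overline{\mathcal H}$, let $\Gamma:=1+|G_h|+|G_{h'}|$, with $G_0:=0$. The Marcinkiewicz--Zygmund inequality gives $\E[\Gamma^p\,|\,Y]\le C\,\E[1+|W|^p\,|\,Y]$. Let $a\in[0,p-1)$ and $r\ge0$. Split according to $2^j\le\Gamma<2^{j+1}$, apply Markov's inequality given $Y$, and use Assumption~\ref{asp}. This yields
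\begin{equation}\label{eq:loc}
\E\big[\Gamma^a\ind{|X_0-\xs0|\le r+\sqrt h\,\Gamma}\big]\le C\sum_{j\ge0}2^{j(a-p)}(r+2^{j+1}\sqrt h)\le C(r+\sqrt h).
\end{equation}
Moreover, if $\ind{X_h>\xi}\ne\ind{X_{h'}>\xi}$, then $\xi$ lies between $X_h$ and $X_{h'}$, so that
\begin{equation}\label{eq:sep}
|X_h-\xi|\le\sqrt h\,\Gamma,\qquad|X_0-\xs0|\le|u|+\sqrt h\,\Gamma.
\end{equation}

\step{Step 2. Moments of the weights.}
Condition on $Y$ and all the $Z^{(k)}$. Put $R_\ell:=B_\ell\ind{\mathcal UB_\ell\le1}$ and $R_{-1}=B_{-1}:=1$. Each $R_\ell$ has mean $1$, and $R_jR_\ell$ has mean $B_j$ for $j\le\ell$. Hence the increments $R_\ell-R_{\ell-1}$ are centred and orthogonal, with variances $B_\ell-B_{\ell-1}\le b_\ell$. Summation by parts in \eqref{eq:H} gives
\[
\widehat S_L=S_L+\sum_{\ell=0}^{L-1}(R_\ell-R_{\ell-1})(S_L-S_\ell).
\]
Removing the conditioning, we obtain
\begin{equation}\label{eq:two}
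\E[\widehat H_L(\xi)]=\frac{F_{h_L}(\xi)-\alpha}{1-\alpha},\qquad \E[\widehat S_L^2]\le1+\sum_{\ell=0}^{L-1}\E[b_\ell\ind{S_\ell\ne S_L}].
\end{equation}

\step{Step 3. Proof of (i).}
Let $h=h_L$. If $u>0$, then
\[
F_h(\xi)\ge F_0(\xs0+u/2)-\Pp[X_0\le\xs0+u/2,\ X_h>\xi].
\]
On the last event, $|X_0-\xs0|\le|X_h-X_0|$. By \eqref{eq:loc} with $a=r=0$, its probability is at most $C\sqrt h$. Thus $F_h(\xi)-\alpha\ge(1-\alpha)\lambda u/2-C\sqrt h$. If $u<0$, the same argument applies to
\[
F_h(\xi)\le F_0(\xs0+u/2)+\Pp[X_0>\xs0+u/2,\ X_h\le\xi].
\]
Together with \eqref{eq:two}, this proves (i).

\step{Step 4. Proof of (ii).}
Take $(h,h')=(h_\ell,h_L)$ with $\ell<L$, and note that $1<p/2<p-1$. On $\{S_\ell\ne S_L\}$, \eqref{eq:sep} gives $x_\ell\le\Gamma$, and hence $b_\ell\le Ch_\ell^{-1/2}\Gamma^{p/2}$. By \eqref{eq:loc},
\[
\E[b_\ell\ind{S_\ell\ne S_L}]\le C(1+|u|h_\ell^{-1/2}).
\]
Summing in \eqref{eq:two} bounds the second moment.

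The expected cost equals $1+\sum_{\ell<L}h_\ell^{-1}\E[1/B_\ell]$, and $B_\ell\ge b_\ell$. For $j\ge0$, \eqref{eq:loc} with $a=0$ and $r=|u|+2^{j+1}h_\ell^{1/2}$ gives $\Pp[x_\ell<2^{j+1}]\le C(|u|+2^jh_\ell^{1/2})$. Therefore
\[
h_\ell^{-1}\E[1/b_\ell]\le Ch_\ell^{-1/2}\sum_{j\ge0}\frac{|u|+2^jh_\ell^{1/2}}{2^j(1+j)^2}\le C(1+|u|h_\ell^{-1/2}),
\]
and we sum again over $\ell<L$.

\step{Step 5. Proof of (iii).}
Take $(h,h')=(h_{\ell-1},h_\ell)$. By \eqref{eq:sep}, H\"older's inequality and \eqref{eq:loc} with $a=0$,
\[
\E[\Lambda_\ell(\xi)^2]\le h\,\E[\Gamma^p]^{2/p}\,\Pp\big[|X_0-\xs0|\le|u|+\sqrt h\,\Gamma\big]^{1-2/p}\le Ch_\ell(|u|+h_\ell^{1/2})^{1-2/p}.
\]
Finally, take $(h,h')=(h_L,0)$. Then \eqref{eq:sep} and \eqref{eq:loc} with $a=1$ give
\[
D_{h_L}(\xi)\le Ch_L^{1/2}(|u|+h_L^{1/2})\le C(u^2+h_L).
\]
Assumption~\ref{asp} gives $|F_0(x)-\alpha|\le C|x-\xs0|$ for all $x$, so that $0\le V_0(\xi)-\cs0\le Cu^2$. Lemma~\ref{lem:tanaka} completes the proof.\qed

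\end{document}
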